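# Preference-Based Multi-Agent Reinforcement Learning: Short Proofs for Data Coverage

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang et al. (2024) state that a Nash equilibrium of a general-sum linear Markov game can be learned from offline preferences when the data cover its unilateral deviations. We give two short proofs of this principle. (1) Their inequality, with their constants and for every state space, follows from one application of Cauchy–Schwarz. The same argument shows that their error term cannot converge to zero. (2) We prove a version with a smaller coverage term that does converge. The algorithm minimizes the worst Nash gap over the games that fit the data, and the analysis needs two lemmas and a telescoping sum. The constants of this version depend on the slope of the preference model and on the size of the state space or policy class. We prove that neither dependence can be removed. We also restore a sum over players that is lost in the printed theorem, and show that the theorem is false without it.

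**Keywords:** multi-agent reinforcement learning · preference feedback · dataset coverage

## 1 Introduction

In preference-based multi-agent reinforcement learning (PbMARL), a learner receives pairs of trajectories and is told which member of each pair each player prefers. It never sees a reward, and it must output an approximate Nash equilibrium. The basic theoretical question is which policies the data have to cover.

Zhang et al. (2024), whom we call *the source*, answer that covering an equilibrium is too little and covering its unilateral deviations is enough. The second claim is their main theorem (their Theorem 2, made formal as their Theorem 4). Its proof uses maximum likelihood estimation, optimistic and pessimistic rewards, two value iterations with bonuses, four lemmas, and two imported concentration results. We show that much less is needed.

### 1.1 Contributions and Technical Novelties

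**1. A short proof of the source's inequality.** Transition probabilities sum to one, so some linear function of the features is constant. Comparisons reveal nothing in that direction, yet the source's coverage measure charges for it. Its bound therefore always exceeds the largest possible gap, which proves the theorem in full generality (Theorem 2).

**2. A short proof of a convergent bound.** We evaluate a policy and its deviation in the same candidate game, so that the constant direction cancels (Theorem 3). Two choices keep the proof short.

- **Games instead of value estimates.** Every candidate is a valid game. No bonus, truncation or induction for optimism is needed.
- **One test for rewards and transitions.** A candidate is kept if its residuals are nearly orthogonal to the features. The same two lemmas then handle both unknowns, and no estimator is analyzed.

Beyond elementary facts, the proof uses only Hoeffding's lemma.

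**3. Lower bounds.** Counterexamples show that the sum over players, our reading of the norm assumption, and both extra factors in Theorem 3 are needed (Theorem 4). In particular, no convergent bound of this form has the source's constants for all state spaces.

## 2 Related Works

**Offline Markov Games.** Unilateral coverage is due to Cui and Du (2022a) and Zhong et al. (2022). Minimizing an upper confidence bound on the Nash gap is the method of Cui and Du (2022b), Zhang, Bai and Jiang (2023), and Blanchet et al. (2023). These works observe rewards, and they bound the best response and the policy value separately. Our restriction to a policy class, and our comparison with every policy in it, follow Zhang, Bai and Jiang.

**Offline Preference-Based RL.** Zhu et al. (2023) point out that feature differences need not cover the features themselves, and they subtract a reference vector for this reason. Theorem 2 adds to their remark the fact that linear transitions always force this failure. Zhan et al. (2023) plan against confidence sets of rewards and transitions relative to a reference distribution, and theirs is the closest single-agent argument. Pessimism over a set of models appears in Uehara and Sun (2022). Evaluating two policies in one adversarial model is the relative pessimism of Cheng et al. (2022) and Bhardwaj et al. (2023).

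**Offline PbMARL.** The closest work after the source is Nika et al. (2026), which treats corrupted data. It also measures coverage through differences and considers the worst gap over a confidence set of rewards. Its algorithm combines trimmed likelihood estimation, gradient ascent, and optimistic and pessimistic value iteration.

**Tools.** The residual test and the monotonicity argument of Lemma 2 come from generalized linear bandits (Filippi et al., 2010). Identity (4) is the simulation lemma (Kearns and Singh, 2002). Covering value functions by their weights follows Jin et al. (2020), and the proof of Lemma 3 follows Hsu et al. (2012).

## 3 Preliminaries

**General-sum Markov Games.** There are $m$ players with finite action sets, a measurable state space $\mathcal S$, a horizon $H$ and an initial state $s_1$. A *policy* is a Markov product policy. Write $V^\pi_{h,i}$ for player $i$'s value function and $J_i(\pi)=V^\pi_{1,i}(s_1)$. Write $V^{\dagger,\pi_{-i}}_{h,i}$ for the best-response value. By backward induction, one Markov best response attains it at every step and state. Set

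$$\mathrm{Gap}_i(\pi)=V^{\dagger,\pi_{-i}}_{1,i}(s_1)-J_i(\pi),\qquad \mathrm{Gap}(\pi)=\sum_{i=1}^m\mathrm{Gap}_i(\pi).$$

A Nash equilibrium is a policy with zero gap.

**Assumption 1.** A feature map $\psi$ with values in the unit ball of $\mathbb R^d$ is known. For all $h\in[H]$ and $i\in[m]$,

$$\mathbb P_h(\cdot\mid s,\mathbf a)=\langle\psi(s,\mathbf a),\mu_h(\cdot)\rangle,\qquad r_{h,i}(s,\mathbf a)=\langle\psi(s,\mathbf a),\theta_{h,i}\rangle\in[0,1],$$

where $\|\theta_{h,i}\|\le\sqrt d$ and $\|\mu_h(B)\|\le\sqrt d$ for all measurable $B\subseteq\mathcal S$.

The source takes this assumption from Zhong et al. (2022), who write $\|\mu_h(\mathcal S)\|\le\sqrt d$. Theorem 2 uses only that case. The source prints $\mu_h(s)$ in place of $\mu_h(\mathcal S)$, and Theorem 4(c) shows that a bound on single states would make its theorem false.

Write $\mu_hf=\int f\,d\mu_h$. For $f:\mathcal S\to[0,1]$ we have $\mu_hf=\int_0^1\mu_h(\{f>t\})\,dt$, so $\|\mu_hf\|\le\sqrt d$. A *candidate* is any game $M=(\theta^M,\mu^M)$ satisfying Assumption 1. Quantities without the superscript $M$ refer to the true game.

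**Preference Data.** A possibly correlated Markov behavior policy $\pi^b$ generates $2N$ independent trajectories, grouped in pairs $(\tau_n,\tau_n')$. Let $\psi(\tau)\in\mathbb R^{dH}$ concatenate the features along $\tau$, and let $\theta_i$ concatenate the $\theta_{h,i}$. Put $x_n=\psi(\tau_n)-\psi(\tau'_n)$. Given the trajectories, player $i$ supplies independent labels

$$y_{n,i}\sim\mathrm{Bernoulli}\big(\sigma(\langle x_n,\theta_i\rangle)\big),\qquad\sigma(t)=1/(1+e^{-t}).$$

On $[-H,H]$ the slope of $\sigma$ is at least $1/\kappa$, where $\kappa=2+e^H+e^{-H}$.

Let $z_{h,k}$ and $s^+_{h,k}$ be the feature and the successor state at step $h$ of the $k$-th trajectory. We write $\|v\|_\Sigma^2=v^\top\Sigma v$, and $\widetilde O$ hides logarithms of $d,H,m,N,1/\delta$.

## 4 Dataset Coverage Theory

### 4.1 Policy Coverages

With the source's choice $\lambda=1$, the covariance matrices are

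$$\Sigma^r=I+\sum_{n=1}^Nx_nx_n^\top,\qquad\Sigma_h=I+\sum_{k=1}^{2N}z_{h,k}z_{h,k}^\top.$$

Let $\overline\psi_h\in\mathbb R^{dH}$ contain $\psi$ in block $h$ and zeros elsewhere. The source measures coverage by $U_{\mathcal D}=U^r+U^{\mathbb P}$, where

$$U^r(\pi)=\mathbb E_\pi\sum_h\|\overline\psi_h(s_h,\mathbf a_h)\|_{(\Sigma^r)^{-1}},\qquad U^{\mathbb P}(\pi)=\mathbb E_\pi\sum_h\|\psi(s_h,\mathbf a_h)\|_{\Sigma_h^{-1}}.$$

Its formal theorem adds $I$ to each matrix once more. Call the resulting quantities $\widetilde U^r$ and $\widetilde U^{\mathbb P}$. Each lies between $1/\sqrt2$ and $1$ times the original.

**Definition 1.** Let $\phi_h(\pi)=\mathbb E_\pi\psi(s_h,\mathbf a_h)$ and $\Psi(\pi)=(\phi_1(\pi),\dots,\phi_H(\pi))$. The *relative reward coverage* and the *transition coverage* are

$$R(\pi',\pi)=\|\Psi(\pi')-\Psi(\pi)\|_{(\Sigma^r)^{-1}},\qquad T(\pi)=\sum_h\|\phi_h(\pi)\|_{\Sigma_h^{-1}}.$$

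By the triangle inequality,

$$R(\pi',\pi)\le U^r(\pi')+U^r(\pi),\qquad T(\pi)\le U^{\mathbb P}(\pi).\tag{1}$$

### 4.2 Covering the Equilibrium Alone is Insufficient

For completeness we include the source's negative result.

**Theorem 1.** (Informal) However small $U_{\mathcal D}(\pi^*)$ is at an equilibrium $\pi^*$, no learner can guarantee an expected gap below $1/2$.

Appendix A.1 proves this with the source's pair of matrix games, an example that goes back to Cui and Du (2022a).

### 4.3 Covering Unilateral Deviations is Sufficient

For an equilibrium $\pi^*$, put

$$W_i=4\sup_{\pi_i}\Big[C_r\widetilde U^r(\pi_i,\pi^*_{-i})+C_{\mathbb P}\widetilde U^{\mathbb P}(\pi_i,\pi^*_{-i})\Big].$$

The source's main theorem asserts that, with probability $1-\delta$, its output $\widehat\pi$ satisfies

$$\mathrm{Gap}(\widehat\pi)\le\sum_{i=1}^mW_i,\qquad C_r=\widetilde O(\sqrt{dH}),\quad C_{\mathbb P}=\widetilde O(dH).\tag{2}$$

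The printed statement has a single $W_i$, with $i$ unquantified. The sum appears in the source's derivation and is lost in its last line. Theorem 4(a) shows that it cannot simply be dropped.

**Theorem 2.** (Informal) Inequality (2) holds for every state space, every dataset and every algorithm, including the source's.

The proof, in Appendix A.2, shows that $U^r\ge H/\sqrt d$ always. Thus (2) is true, but it does not show that learning takes place. The next theorem does.

**Theorem 3.** (Informal) Minimizing the worst gap over the candidates that fit the data achieves the bound in (2) with the smaller measures $R$ and $T$. The constants are

$$C_r=\widetilde O(\kappa\sqrt{dH}),\qquad C_{\mathbb P}=\widetilde O\Big(H\sqrt{d+\min\{|\mathcal S|,\log|\Pi|\}}\Big),$$

where $\Pi\ni\pi^*$ is the class of policies searched. If the behavior policy covers the unilateral deviations from $\pi^*$, the bound decays as $\widetilde O(N^{-1/2})$.

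Here $C_{\mathbb P}=\widetilde O(dH)$ whenever $|\mathcal S|\le d^2$ or $\log|\Pi|\le d^2$, which includes all tabular games. A factor of the form $\kappa$ is already present in Lemma 3.1 of Zhu et al. (2023), which the source imports, although the source's $C_r$ omits it.

The idea of the proof is that the true game fits the data, so the worst gap is an upper bound on the true gap. Every game that fits the data nearly agrees with the true one on the deviations from $\pi^*$, so the worst gap of $\pi^*$ is small. Appendix A.3 gives the details.

### 4.4 The Extra Factors are Necessary

**Theorem 4.** (Informal) For every learner:

- (a) inequality (2) fails if the sum is replaced by a maximum;
- (b) the constants in Theorem 3 must grow like $\sqrt{|\mathcal S|}$, and like $\sqrt{\log|\Pi|}$;
- (c) inequality (2) fails if $\mu_h$ is bounded only on single states;
- (d) the constants in Theorem 3 must grow exponentially in $H$.

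The construction for (b) uses an equilibrium that punishes deviations on a hidden set of states, which the features do not identify. The proofs are in Appendix A.4.

## 5 Discussion

Unilateral coverage suffices for PbMARL once rewards are compared within one model and coverage is measured on differences. Like the source's theoretical algorithm, ours is not computationally efficient. Our lower bounds match the upper bound in $|\mathcal S|$ and $\log|\Pi|$. They leave open the best power of $m$ and the best exponent in $H$.

## A Missing Proofs in Section 4

### A.1 Covering the Equilibrium Alone

**Theorem 1 (restated).** For every learner and every $C>0$, there are a game, an equilibrium $\pi^*$ and a behavior policy such that $U_{\mathcal D}(\pi^*)\le C$ and $\mathbb E\,\mathrm{Gap}(\widehat\pi)\ge1/2$.

*Proof.* Take one state, $H=1$ and two players with actions in $\{0,1\}$. For $b=\pm1$, let $r_1=1-r_2=\frac12+\frac b2(a_1-a_2)$. The equilibrium is $(1,1)$ if $b=1$ and $(0,0)$ if $b=-1$. Let $\pi^b$ be uniform on these two profiles. Both pay $1/2$ to each player, so the data have the same law in the two games.

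If the players choose action $1$ with probabilities $p_1,p_2$, the two gaps are $1-(p_1+p_2)/2$ and $(p_1+p_2)/2$. They sum to $1$, so one has expectation at least $1/2$.

Finally, use the features $\psi(\mathbf a)=e_{\mathbf a}/\sqrt k$ in $\mathbb R^{4k}$. The parameters have norm at most $2\sqrt k=\sqrt d$, and $U_{\mathcal D}\le2/\sqrt k\le C$ for large $k$. ∎

The rescaling is needed because of the lower bound on $U^r$ proved next. For $k=1$, Lemma 5 shows that $R(\pi^*,\pi^b)$ and $T(\pi^*)$ are $O(N^{-1/2})$ in this example.

### A.2 The Source's Inequality

**Theorem 2 (restated).** Let $C_r\ge\sqrt d$ and $C_{\mathbb P}\ge0$. For every dataset, every policy $\widehat\pi$ and every $i$, we have $\mathrm{Gap}_i(\widehat\pi)\le W_i$. Hence (2) holds with probability one. If $C_r\ge\sqrt{dH}$ and $m\le\sqrt{8H}$, then also $\mathrm{Gap}(\widehat\pi)\le W_i$ for every $i$, as printed in the source.

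*Proof.* Fix $h$, and let $u\in\mathbb R^{dH}$ contain $\mu_h(\mathcal S)$ in block $h$ and zeros elsewhere. For all $(s,\mathbf a)$,

$$\langle\overline\psi_h(s,\mathbf a),u\rangle=\mathbb P_h(\mathcal S\mid s,\mathbf a)=1.$$

Thus $\langle x_n,u\rangle=1-1=0$ for every $n$, and $\|u\|_{\Sigma^r}=\|u\|\le\sqrt d$. Cauchy–Schwarz gives $\|\overline\psi_h(s,\mathbf a)\|_{(\Sigma^r)^{-1}}\ge1/\sqrt d$.

Summing over $h$ gives $U^r\ge H/\sqrt d$, so $W_i\ge\sqrt8\,HC_r/\sqrt d$. The claims follow because every $\mathrm{Gap}_i$ is at most $H$. ∎

### A.3 The Convergent Bound

Let $\Pi$ be a finite class of policies or, if $\mathcal S$ is finite, the class of all policies. Deviations are never restricted to $\Pi$.

Let $\mathcal V$ consist of the functions $V^{M,\pi}_{h,i}/H$ and $V^{M,\dagger,\pi_{-i}}_{h,i}/H$, over all candidates $M$, all $\pi\in\Pi$, $i\in[m]$ and $h\in[H+1]$. This set does not depend on the data. Let $F$ be a smallest set of functions $\mathcal S\to[0,1]$ whose convex hull comes within $\varepsilon=(8N)^{-1/2}$ of every $f\in\mathcal V$ in the supremum norm. Lemma 4 bounds $|F|$. Put

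$$\beta_r=\sqrt{dH+\log(2m/\delta)},\qquad\beta_{\mathbb P}=1+\sqrt{d+\log(2H|F|/\delta)}.$$

> **Algorithm 1 (Worst-Gap Minimization).**
>
> 1. Let $\mathcal C$ be the set of candidates $M$ such that, for all $i$, $h$ and $f\in\mathcal V$,
> $$\Big\|\sum_nx_n\big(y_{n,i}-\sigma(\langle x_n,\theta^M_i\rangle)\big)\Big\|_{(\Sigma^r)^{-1}}\le\beta_r,\qquad\Big\|\sum_kz_{h,k}\big(f(s^+_{h,k})-\langle z_{h,k},\mu^M_hf\rangle\big)\Big\|_{\Sigma_h^{-1}}\le\beta_{\mathbb P}.\tag{3}$$
> 2. Output $\widehat\pi\in\arg\min_{\pi\in\Pi}\sup_{M\in\mathcal C}\mathrm{Gap}^M(\pi)$, or any policy if $\mathcal C$ is empty.

The minimum is attained. Either $\Pi$ is finite, or it is compact and the objective is a supremum of continuous functions.

**Lemma 1.** With probability at least $1-\delta$, the true game belongs to $\mathcal C$.

*Proof.* Given the trajectories, the label residuals of player $i$ are independent and centered, and each lies in an interval of length one. By Lemma 3, each of the $m$ reward tests fails with probability at most $\delta/(2m)$.

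Fix $h$ and $f\in F$. Given the $2N$ state-action pairs at step $h$, the transition residuals have the same three properties. By Lemma 3 and a union bound, with probability at least $1-\delta/2$ the second norm in (3) is at most $\beta_{\mathbb P}-1$ for all $h$ and all $f\in F$. The residuals are linear in $f$, so this extends to the convex hull of $F$.

Changing $f$ by at most $\varepsilon$ changes each residual by some $e_k$ with $|e_k|\le2\varepsilon$. Since $\sum_kz_{h,k}z_{h,k}^\top\preceq\Sigma_h$, the norm changes by at most

$$\Big\|\sum_ke_kz_{h,k}\Big\|_{\Sigma_h^{-1}}\le\Big(\sum_ke_k^2\Big)^{1/2}\le2\varepsilon\sqrt{2N}=1.\qquad∎$$

**Lemma 2.** If the true game and $M$ both belong to $\mathcal C$, then for all $i$, $h$ and $f\in\mathcal V$,

$$\|\theta_i^M-\theta_i\|_{\Sigma^r}\le4\kappa\beta_r,\qquad\|(\mu_h^M-\mu_h)f\|_{\Sigma_h}\le4\beta_{\mathbb P}.$$

*Proof.* Both tests have the form $\|\sum_nv_n(Y_n-g(\langle v_n,w\rangle))\|_{\Sigma^{-1}}\le\beta$, with $\Sigma=I+\sum_nv_nv_n^\top$. In both, $\|w\|\le\beta$, and $g$ has slope at least $1/c$ on an interval containing every $\langle v_n,w\rangle$.

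- For rewards, $w=\theta_i^M$, $g=\sigma$ and $c=\kappa$, since a difference of two returns lies in $[-H,H]$.
- For transitions, $w=\mu^M_hf$, $g$ is the identity and $c=1$.

Suppose $w$ and $w'$ pass the same test, and put $\Delta=w-w'$. Then

$$\|\Delta\|_\Sigma^2\le\|\Delta\|^2+c\Big\langle\Delta,\sum_nv_n\big(g(\langle v_n,w\rangle)-g(\langle v_n,w'\rangle)\big)\Big\rangle\le(2\beta+2c\beta)\|\Delta\|_\Sigma.$$

The last step uses that the sum is the difference of the two tested vectors. Since $c\ge1$, we get $\|\Delta\|_\Sigma\le4c\beta$. ∎

**Theorem 3 (restated).** Let $C_r=4\kappa\beta_r$ and $C_{\mathbb P}=4H\beta_{\mathbb P}$, and define

$$\Gamma_i(\pi)=\sup_{\pi'=(\pi_i',\pi_{-i})}\Big[C_rR(\pi',\pi)+C_{\mathbb P}\big(T(\pi')+T(\pi)\big)\Big].$$

With probability at least $1-\delta$, the output of Algorithm 1 satisfies

$$\mathrm{Gap}(\widehat\pi)\le\mathrm{Gap}(\pi)+\sum_{i=1}^m\Gamma_i(\pi)\qquad\text{for every }\pi\in\Pi.$$

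In particular, for an equilibrium $\pi^*\in\Pi$ we have $\mathrm{Gap}(\widehat\pi)\le\sum_i\Gamma_i(\pi^*)\le\sum_iW_i$, where $W_i$ is formed with these constants.

*Proof.* Work on the event of Lemma 1, and fix $M\in\mathcal C$ and a player $i$. For any policy $\rho$, write $V_h=V^{M,\rho}_{h,i}$ and telescope along a trajectory of the true game:

$$J^M_i(\rho)=\sum_h\mathbb E_\rho\big[V_h(s_h)-V_{h+1}(s_{h+1})\big]=\sum_h\big\langle\phi_h(\rho),\,\theta^M_{h,i}+\mu^M_hV_{h+1}-\mu_hV_{h+1}\big\rangle.$$

The second equality is the Bellman equation in $M$. Subtracting $J_i(\rho)=\langle\Psi(\rho),\theta_i\rangle$ gives

$$J^M_i(\rho)-J_i(\rho)=\langle\Psi(\rho),\theta^M_i-\theta_i\rangle+\sum_h\big\langle\phi_h(\rho),(\mu^M_h-\mu_h)V^{M,\rho}_{h+1,i}\big\rangle.\tag{4}$$

Let $\pi\in\Pi$, and let $\pi'=(\pi'_i,\pi_{-i})$ be player $i$'s best response in $M$ at every step and state. The value functions of both $\pi$ and $\pi'$ in $M$, divided by $H$, lie in $\mathcal V$. Subtract (4) for $\pi$ from (4) for $\pi'$, and apply Cauchy–Schwarz and Lemma 2:

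$$\mathrm{Gap}^M_i(\pi)\le J_i(\pi')-J_i(\pi)+C_rR(\pi',\pi)+C_{\mathbb P}\big(T(\pi')+T(\pi)\big)\le\mathrm{Gap}_i(\pi)+\Gamma_i(\pi).$$

Since the true game is in $\mathcal C$ and $\widehat\pi$ is a minimizer,

$$\mathrm{Gap}(\widehat\pi)\le\sup_{M\in\mathcal C}\mathrm{Gap}^M(\widehat\pi)\le\sup_{M\in\mathcal C}\mathrm{Gap}^M(\pi)\le\mathrm{Gap}(\pi)+\sum_i\Gamma_i(\pi).$$

Finally, $\Gamma_i(\pi^*)\le W_i$ follows from (1) and $2\sqrt2\le4$, because $\pi^*$ is one of its own unilateral deviations. ∎

For the rate, suppose the trajectory law of every unilateral deviation from $\pi^*$ has density at most $L$ with respect to that of $\pi^b$. On the further event of Lemma 5, whose probability tends to one, we obtain

$$\mathrm{Gap}(\widehat\pi)\le2m\,(C_r+HC_{\mathbb P})\sqrt{L/N}.$$

### A.4 Lower Bounds

**Theorem 4 (restated).** Fix any learner, possibly randomized. Below, "coverage" means the largest value of $R(\pi',\pi^*)+T(\pi')$ over the unilateral deviations $\pi'$ from an equilibrium $\pi^*$.

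**(a)** For every $m$ and $N$, there is a one-state game with $d=3$ and $H=1$ in which $\mathrm{Gap}(\widehat\pi)\ge\sqrt m/32$ with probability at least $1/32$. In this game $W_i\le4(C_r+C_{\mathbb P})$.

**(b)** For every $N$, there is a game with $m=H=2$, $d=4$ and $|\mathcal S|=64N$ in which $\mathrm{Gap}(\widehat\pi)\ge1/16$ with probability at least $1/64$. Its coverage is $O(N^{-1/2})$ with probability $1-o(1)$ as $N\to\infty$, and $\pi^*$ lies in a known class of size $2^{32N}$.

**(c)** If $\|\mu_h(B)\|\le\sqrt d$ is required only for singletons $B$, then (b) holds with $U_{\mathcal D}(\pi')$ in place of $R(\pi',\pi^*)+T(\pi')$.

**(d)** For large $H$ and $N=\lfloor e^{2H}/100\rfloor$, there is a three-state game with $m=1$ and $d=5$ in which $\mathrm{Gap}(\widehat\pi)\ge1/2$ with probability at least $2/5$. Its coverage is $O(He^{-H/2})$ with probability $1-o(1)$ as $H\to\infty$.

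We use twice that $0\le X\le A$ and $\mathbb EX\ge2c$ imply $\Pr(X\ge c)\ge c/A$.

*Proof of (a).* Let $a_j\in\{-1,1\}$, $t=m^{-1/2}$ and $Z=\exp(\mathrm it\sum_ja_j)$. Put

$$\psi=(1,\operatorname{Re}Z,\operatorname{Im}Z)/\sqrt2,\qquad r_j=\tfrac12\big(1+\operatorname{Re}(\omega_jZ)\big),$$

with the $\omega_j$ independent and uniform on $\{\pm1,\pm\mathrm i\}$. Then $\|\theta_j\|=1$ and $\mu=(\sqrt2,0,0)$, so Assumption 1 holds. Let $\pi^b$ be deterministic. The labels are then fair coins, and the output is independent of $\omega$.

Let $\bar a_j$ be player $j$'s mean action under the output, and let $Z_j=\prod_{l\ne j}(\cos t+\mathrm i\bar a_l\sin t)$. Then $|Z_j|\ge\cos^mt\ge(1-\frac1{2m})^m\ge\frac12$. Player $j$'s payoff is affine in $\bar a_j$ with slope $c_j=\frac12\sin t\,\operatorname{Re}(\mathrm i\omega_jZ_j)$. Hence $\mathrm{Gap}_j=|c_j|-\bar a_jc_j\le t$, and its average over $\omega_j$ is

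$$\tfrac14\sin t\,\big(|\operatorname{Re}Z_j|+|\operatorname{Im}Z_j|\big)\ge t/16.$$

So the gap is at most $\sqrt m$ and has mean at least $\sqrt m/16$. Some value of $\omega$ gives the claim. The bound on $W_i$ holds because $\|\psi\|\le1$. ∎

*Proof of (b).* Let $n=32N$ and $\mathcal S=[n]\times\{0,1\}$. Actions are in $\{0,1\}$, and $\psi(s,\mathbf a)=e_{\mathbf a}\in\mathbb R^4$. The unknowns are $b\in\{0,1\}$ and $\xi\in\{0,1\}^n$. Put $B=\{(j,\xi_j):j\in[n]\}$.

- At step 1, both players receive $0$, $1/2$ or $b$ according as $a_1+a_2$ is $0$, $1$ or $2$. The next state is uniform on $B$ after $(0,0)$, and uniform on $B^c$ otherwise.
- At step 2, player $i$ receives $a_{-i}$. The next state is uniform on $\mathcal S$.

All parameter coordinates lie in $[0,1]$, so Assumption 1 holds. Let $\pi^*$ play $(0,0)$ at step 1. At step 2, let it play $(1,1)$ on $B$ and $(0,0)$ on $B^c$. Each player earns $1$. Switching action at step 1 earns $1/2$, and switching at step 2 changes nothing. So $\pi^*$ is an equilibrium, and it is determined by $\xi$.

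Let $\pi^b$ be uniform on the three profiles other than $(1,1)$ at step 1, and on all four at step 2. Every unilateral deviation from $\pi^*$ has density at most $12$, so Lemma 5 bounds the coverage. The event in that lemma depends only on the actions, whose law does not involve $n$, $b$ or $\xi$.

Now draw $\xi$ uniformly and, independently, $b=1$ with probability $3/4$. The data are independent of $b$. They reveal at most $2N$ bits of $\xi$, and the other bits remain uniform. Condition on the data and the output, and let $p_i$ be the probability that player $i$ chooses $1$ at step 1.

Consider the deviation in which player $i$ chooses $b$ at step 1 and changes nothing else. Its immediate gain is $(1-p_i)/2$ if $b=1$, and $p_i(p_{-i}-\frac12)$ if $b=0$. Summing over the players and averaging over $b$ gives

$$\tfrac38(2-p_1-p_2)+\tfrac14\Big(2p_1p_2-\tfrac{p_1+p_2}2\Big)=\tfrac14+\tfrac12(1-p_1)(1-p_2)\ge\tfrac14.$$

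Let $q_i(s)\in[0,1]$ be player $i$'s expected step-2 reward in state $s$. The deviation changes the step-2 payoff by

$$\frac1n\sum_j\big[q_i(j,\xi_j)-q_i(j,1-\xi_j)\big]$$

times the change in the probability of $(0,0)$. That change lies in $[-1,1]$ and depends only on $b,p_1,p_2$. Each unrevealed $j$ contributes mean zero, so the product has mean at least $-2N/n=-1/16$.

Therefore $\mathbb E\,\mathrm{Gap}(\widehat\pi)\ge\frac14-\frac2{16}=\frac18$. The gap is at most $4$, so some $(b,\xi)$ gives the claim. ∎

*Proof of (c).* In the games of (b), divide the feature of $(0,0)$ by $n$ and multiply the corresponding coordinate of each $\mu_h$ by $n$. That profile pays zero at both steps, so $\theta$ is unchanged. All transition probabilities are at most $1/n$, so $\|\mu_h(\{s\})\|\le2=\sqrt d$. The games are the same, and the lower bound on the gap still holds.

The event $\mathcal E$ of Lemma 5 is invariant under this rescaling. Let $\mathbf a$ be a profile used by $\pi^b$ at step $h$. The vector $w=\overline\psi_h(\mathbf a)-\overline\psi_h(0,0)$ occurs as $x_1$ with probability at least $1/144$. So on $\mathcal E$ we have $ww^\top\preceq(288/N)\Sigma^r$, and

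$$\|\overline\psi_h(\mathbf a)\|_{(\Sigma^r)^{-1}}\le\sqrt{288/N}+1/n.$$

Likewise, $\mathbf a$ has probability at least $1/4$, so $\|\psi(\mathbf a)\|_{\Sigma_h^{-1}}\le2/\sqrt N$. Unilateral deviations from $\pi^*$ use only such profiles, so they have $U_{\mathcal D}=O(N^{-1/2})$. ∎

*Proof of (d).* From $s_1$, action $0$ leads to an absorbing state that pays $0$ per step. Actions $1$ and $2$ lead to an absorbing state that pays $1$ per step. At $s_1$, an unknown action $b\in\{1,2\}$ pays $1$ and the others pay $0$. Use one-hot features for the three initial actions and the two absorbing states. Let $\pi^b$ choose each of actions $1$ and $2$ with probability $p=e^{-H}$.

Couple the two games by using the same trajectories, the same uniform variables to generate the labels, and the same randomness in the learner. A label can differ in only two cases:

- both trajectories start with a nonzero action;
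- exactly one does, and it loses the comparison in one of the games.

So the datasets differ with probability at most $N(4p^2+4pe^{1-H})<0.15$. When they agree, the output chooses some $b\in\{1,2\}$ with probability at most $1/2$, and its gap in that game is at least $1/2$. Hence in one of the two games the gap is at least $1/2$ with probability at least $0.85/2$.

By Chebyshev's inequality, with probability $1-o(1)$ each of actions $1$ and $2$ is compared with action $0$ at least $Np=\Theta(e^H)$ times. Every $\Psi(\pi')-\Psi(\pi^*)$ is a combination of the two corresponding difference vectors, with coefficients in $[-1,1]$. Thus $R\le2(Np)^{-1/2}$. At each step, every reachable feature is observed at least $Np$ times, so $T\le H(Np)^{-1/2}$. ∎

### A.5 Auxiliary Lemmas

**Lemma 3.** Fix vectors $v_n\in\mathbb R^p$ and let $\Sigma=I+\sum_nv_nv_n^\top$. Let $\eta_n$ be independent centered variables, each confined to an interval of length one. With probability at least $1-\delta$,

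$$\Big\|\sum_n\eta_nv_n\Big\|^2_{\Sigma^{-1}}\le p+\log(1/\delta).$$

*Proof.* Put $Z=\Sigma^{-1/2}\sum_n\eta_nv_n$. Hoeffding's lemma states that $\mathbb Ee^{t\eta_n}\le e^{t^2/8}$ for all real $t$. It gives $\mathbb Ee^{\langle u,Z\rangle}\le e^{\|u\|^2/8}$ for all $u$. For an independent standard Gaussian vector $g$,

$$\mathbb Ee^{\|Z\|^2}=\mathbb Ee^{\sqrt2\langle g,Z\rangle}\le\mathbb Ee^{\|g\|^2/4}=2^{p/2}\le e^p.$$

Apply Markov's inequality. ∎

**Lemma 4.** If $\mathcal S$ is finite, then $|F|\le2^{|\mathcal S|}$. If $\Pi$ is finite, then $|F|\le(m+1)H|\Pi|\,(1+\sqrt{32dN})^d$.

*Proof.* For the first bound, take the indicators of all subsets of $\mathcal S$. For the second, the Bellman equations express each $f\in\mathcal V$ as

$$f(s)=\mathbb E_{\mathbf a\sim\pi_h(s)}\langle\psi(s,\mathbf a),w\rangle\qquad\text{or}\qquad f(s)=\max_{a_i}\mathbb E_{\mathbf a_{-i}\sim\pi_{h,-i}(s)}\langle\psi(s,\mathbf a),w\rangle.$$

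Here $w=(\theta^M_{h,i}+\mu^M_hV_{h+1})/H$ has norm at most $\sqrt d$, since $0\le V_{h+1}\le H-1$. The case $h=H+1$ is covered by $w=0$.

There are $(m+1)H|\Pi|$ such forms, and each is $1$-Lipschitz in $w$. By comparing volumes, the ball of radius $\sqrt d$ has an $\varepsilon$-net of size at most $(1+2\sqrt d/\varepsilon)^d$. Take the functions given by this net and clip them to $[0,1]$. ∎

**Lemma 5.** Let $G=\mathbb E\,x_1x_1^\top$ and $G_h=\mathbb E\,z_{h,1}z_{h,1}^\top$. Let $\mathcal E$ be the event that $\sum_nx_nx_n^\top\succeq NG/2$ and $\sum_kz_{h,k}z_{h,k}^\top\succeq NG_h$ for all $h$. For a fixed law of the features, $\Pr(\mathcal E)\to1$ as $N\to\infty$. If the trajectory law of $\pi$ has density at most $L$ with respect to that of $\pi^b$, then on $\mathcal E$,

$$R(\pi,\pi^b)\le\sqrt{L/N},\qquad T(\pi)\le H\sqrt{L/N}.$$

*Proof.* The first claim is the law of large numbers, applied on the ranges of $G$ and $G_h$. For any $v$, Cauchy–Schwarz gives, on $\mathcal E$,

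$$\langle v,\Psi(\pi)-\Psi(\pi^b)\rangle^2\le L\operatorname{Var}_{\pi^b}\langle v,\psi(\tau)\rangle=\tfrac L2\,v^\top Gv\le\tfrac LN\|v\|^2_{\Sigma^r}.$$

Similarly, $\langle v,\phi_h(\pi)\rangle^2\le L\,v^\top G_hv\le\frac LN\|v\|_{\Sigma_h}^2$. The bounds follow by taking the supremum over $v$. ∎
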